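# The Price of Frugality: How Many API Calls It Takes to Train FrugalML

Claude

*Autonomous unpublished manuscript*

## Abstract

FrugalML saves money on prediction APIs by learning when to call each one, but it is trained by calling every API on every sample. We ask how much of this training bill is unavoidable. We consider $K$ services with arbitrary prices, one of them free, and an arbitrary data distribution on $L$ labels. The trainer must return a randomized two-call threshold strategy that meets the budget and is within $\varepsilon$ of the best FrugalML strategy. For all $\varepsilon$ below an explicit inverse-polynomial threshold, we determine the worst-case number of calls to each service, and the total bill, up to logarithmic factors. For example, with $n$ free models and one API priced at $R\ge1$ times the budget, the number of paid calls is
$$\tilde\Theta\left(\frac{L+\min\{nL,\ \sqrt{nLR},\ LR\}}{R^2\varepsilon^2}\right).$$
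The lower bound holds for fully adaptive trainers, and a three-round algorithm attains it. Choosing all paid calls before seeing any of their answers can cost $\tilde\Omega(\sqrt L)$ times more.

## 1 Introduction

Prediction services for the same task can differ in price by orders of magnitude. Chen, Zaharia and Zou [1] report speech APIs charging 25 to 60 USD per 10,000 queries, against about 0.016 USD for an open source model. Their framework, FrugalML, exploits this spread. It calls a base service, and buys a second prediction only if the base's quality score is below a threshold that depends on the predicted label.

The strategy must be learned before it saves anything. The training algorithm in [1] starts from a table containing every service's answer on every sample, and its guarantee is stated in terms of the number of rows. The user, however, pays for each entry. Which entries must be bought?

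Two effects compete. An expensive API can be deployed only rarely, so a rough estimate of its accuracy is enough. On the other hand, every candidate base proposes its own $L$ small regions in which to use that API, and the trainer must find the good ones. Regions of different bases overlap, so one paid answer can serve many of them. We find the balance between these effects.

**Contributions.** All results assume one free service and allow the trainer to output a mixture of two-call threshold rules.

1. We prove a lower bound on the calls to each service, for every price vector and all sufficiently small $\varepsilon$ (Theorem 1). In one regime it grows as the square root of the number of candidate bases.
2. We give a polynomial-time trainer that matches these bounds simultaneously, up to logarithmic factors (Theorem 2). This determines the optimal bill for small $\varepsilon$ (Corollary 3). For budget $b$ the bill is $\tilde O(KLb/\varepsilon^2)$, however high the prices are.
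3. We show that a trainer which fixes its paid calls before seeing their answers can overpay by a factor $\tilde\Omega(\sqrt L)$ (Proposition 4).

**Related Work.** **Calling strategies:** FrugalML was extended to multi-label APIs [2] and to language models [3]. These papers optimize the cost of deployment. We keep the model of [1] and use its observation that two base services suffice.

**Paying for supervision:** The closest work is that of DeSalvo, Mohri, Mohri and Zhong [4], who train deferral rules while querying experts selectively. They give upper bounds in terms of a disagreement coefficient and the best surrogate loss. Lai et al. [5] show empirically that routers can be trained from a fraction of the full table. Kanarios, Zhang and Ying [6] study best arm identification with sampling costs. To our knowledge, no earlier work gives matching price-dependent bounds for training under a deployment budget.

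**Estimating an optimal value:** The value of the best policy can be cheaper to estimate than the policy itself [7]. Our algorithm exploits this through multilevel Monte Carlo, following Giles and Goda [8]; see also Pla et al. [9]. It shares calls among bases by coordinated sampling, as in Cohen [10]. Our lower bound uses Assouad's method, moment-matched priors [11] and the classical Riesz product. The square-root regime comes from the overlap among regions, which both proofs must control.

## 2 Preliminaries

**Notation.** Write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\Lambda=\ln(KL/\varepsilon)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal. A tilde hides powers of $\Lambda$.

**ML Tasks.** An input drawn from an unknown distribution $D$ has a true label $y\in[L]$, where $L\ge2$. No smoothness or calibration is assumed.

**MLaaS Market.** Service $k\in[K]$ returns a label $y_k\in[L]$ and a score $q_k\in[0,1]$. Let $r_k=\mathbb 1\{y_k=y\}$. The prices are $0=c_1\le\dots\le c_K$, with $K\ge2$, and the budget per input is $b>0$. The *share* of service $k$ is
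$$\beta_k=\min\{1,b/c_k\},$$
with $\beta_k=1$ for a free service. Within budget, service $k$ can be called with probability at most $\beta_k$.

**Strategies.** A *rule* consists of a base $i$ and, for each label $\ell$, an *action* $(j_\ell,Q_\ell)$. It first calls $i$. If $y_i=\ell$ and $q_i<Q_\ell$, it calls the add-on $j_\ell$ and returns that prediction. Otherwise it returns $y_i$.

A *strategy* $s$ is a finite mixture of rules, with expected accuracy $\mathrm{acc}(s)$ and expected cost $\mathrm{cost}(s)$. The class $S$ of [1] consists of those that randomize the base and add-ons but keep one threshold per base and label. Let $\mathrm{OPT}_S\le\mathrm{OPT}$ be the suprema of accuracy at cost at most $b$, over $S$ and over all strategies.

## 3 The Cost of Learning a Calling Strategy

This section states the results. The proofs are in the appendix.

**Definition 1.** A *trainer* has an unlimited sequence of i.i.d. inputs and sees their true labels for free. It learns anything else only by calling services on these inputs, which it may do adaptively. Its *bill* is the total price of its calls. It is an *$\varepsilon$-trainer* if, for every $D$, with probability at least $2/3$ it returns a strategy $\hat s$ with
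$$\mathrm{cost}(\hat s)\le b,\qquad \mathrm{acc}(\hat s)\ge \mathrm{OPT}_S-\varepsilon .$$

Calls and bills are measured in the worst case over distributions and runs. They are governed by the quantities
$$H_j=\max_{n\in[K]}\min\left\{nL,\ \sqrt{nL\frac{\beta_n}{\beta_j}},\ L\frac{\beta_n}{\beta_j}\right\},\qquad T_j=\frac{\beta_j^2\,(L+H_j)}{\varepsilon^2}.$$

### 3.1 Square-Root Structure in the Number of Calls

**Theorem 1.** There is a universal constant $C$ such that the following holds. Let $J\subseteq\{2,\dots,K\}$ be a nonempty set of services whose shares are within a factor 2 of each other, and let $j=\max J$. If $\varepsilon\le\beta_j/(C\sqrt K\Lambda^4)$, then every $\varepsilon$-trainer needs
$$\Omega\big(|J|\,T_j/\Lambda^{9}\big)$$
calls to services in $J$, however often it calls the others.

Here is the idea for $J=\{j\}$. Testing $j$ on one region takes about $\beta_j^2/\varepsilon^2$ calls; call this one unit. Deciding what to do for each label of a known base takes $L$ units.

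To make the choice of base hard, give each of the $n$ cheapest services $L$ regions of mass $1/H$, and let $R=\beta_n/\beta_j$. About $H/R$ regions of one base can absorb the whole budget, so we make that many regions good. The trainer must then test about $nLR/H$ regions to meet a good one, or spend $H$ units to cover the entire input space. These costs agree at $H=\sqrt{nLR}$.

The proof must exclude two shortcuts: pooling weak evidence from many regions, and selecting inputs that test many regions at once.

### 3.2 A Matching Algorithm

Algorithm 1 estimates how good each base would be after training, without training it. It then trains only the bases that it needs. A *probe* $(i,\ell,t)$ buys add-on answers on a few low-scoring inputs that base $i$ labels $\ell$. A higher *level* $t$ selects these inputs from a longer prefix of the data. Appendix B gives the subroutines.

> **Algorithm 1: Training by appraisal.**
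>
> 1. Discard services with share below $\varepsilon/9$.
> 2. *(Round 1.)* Call each remaining service $i$ on the first $\tilde O(L\beta_i^2/\varepsilon^2)$ inputs.
> 3. *(Round 2.)* For each base, probe all labels at levels $t\le1$. For each level $t\ge2$, draw $\lceil L/t\rceil$ random labels and probe them at all levels up to $t$.
> 4. Appraise the bases, and select a set $\mathcal I$ consisting of service 1 and at most two others.
> 5. *(Round 3.)* Probe all labels of the bases in $\mathcal I$ at all levels.
> 6. Return the best strategy with bases in $\mathcal I$ under pessimistic estimates.

**Theorem 2.** Let $\varepsilon\le1/3$. For every $D$, with probability at least $1-\varepsilon$, Algorithm 1 returns a strategy with cost at most $b$ and accuracy at least $\mathrm{OPT}-\varepsilon$. On every run it calls each service $j$ at most $O(\Lambda^4T_j)$ times. It uses $O(\Lambda^3L/\varepsilon^2)$ labeled inputs and runs in time polynomial in $K$, $L$ and $1/\varepsilon$.

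**Corollary 3.** If $\varepsilon\le\beta_K/(C\sqrt K\Lambda^4)$, the smallest worst-case bill of an $\varepsilon$-trainer is
$$\tilde\Theta\Big(\frac1{\varepsilon^2}\sum_{j=1}^K c_j\beta_j^2(L+H_j)\Big).$$

Since $H_j\le L/\beta_j$ and $c_j\beta_j\le b$, each term of the sum is at most $2Lb$.

**Remark.** Theorem 3 of [1] states an error bound that is logarithmic in $L$. For two affordable services, Step 1 of Appendix C.2 shows that $\Omega(L/\varepsilon^2)$ annotated samples are necessary. In those instances the functions $Q\mapsto\mathbb E[r_k\mid y_i=\ell,q_i<Q]$ are 1-Lipschitz, which is the smoothness used in the proof in [1]. That smoothness therefore cannot give a logarithmic dependence on $L$.

## 4 Example Markets

The comparisons in this section are consequences of the theorems, for $\varepsilon$ as in Corollary 3.

**One Paid API: A Case Study.** Take $n$ free models and one API of price $Rb$, where $R\ge1$ is an integer. Call a trainer *fixed-design* if it selects all inputs for the paid API before seeing any of that API's answers. It may use true labels and free predictions in this selection.

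**Proposition 4.** In this market, for $\varepsilon\le1/(576R)$, every fixed-design $\varepsilon$-trainer needs $\Omega(L\min\{n,R\}/(R\varepsilon)^2)$ paid calls.

The table gives paid calls in units of $(R\varepsilon)^{-2}$, ignoring logarithms.

| Number of free models | Optimal trainer | Fixed design, at least |
|---|---|---|
| $n\le R/L$ | $nL$ | $nL$ |
| $R/L\le n\le R$ | $L+\sqrt{nLR}$ | $nL$ |
| $R\le n\le LR$ | $L+\sqrt{nLR}$ | $LR$ |
| $n\ge LR$ | $LR$ | $LR$ |

For $n=R=L$ large and $\varepsilon=L^{-2}$, the gap is $\sqrt L/\mathrm{polylog}(L)$.

**Savings over Full Annotation.** Now let $n=2$. Theorem 1 with $J=\{2\}$ shows that a fully annotated table needs $\tilde\Omega(L/\varepsilon^2)$ rows, each costing $Rb$. The optimal bill is $\tilde\Theta(Lb/(R\varepsilon^2))$. Full annotation thus overpays by a factor $\tilde\Omega(R^2)$.

## 5 Conclusion and Open Problems

For markets with a free service and small $\varepsilon$, we determined the cost of training FrugalML up to logarithmic factors. We have not optimized those factors. The term $H_j$ is proved necessary only when $\varepsilon$ is below roughly $\beta_j/\sqrt K$, and coarser accuracy may be cheaper. Our algorithm may also randomize thresholds. Whether the same bill suffices when the output must lie in $S$ is open.

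## A Extra Notations

Rescale prices so that $b=1$. Then $1/\beta_k=\max\{1,c_k\}$. Put $\beta_{ij}=\min\{\beta_i,\beta_j\}$.

For a base $i$, a label $\ell$ and an action $(j,Q)$, let $E=\{y_i=\ell,\ q_i<Q\}$. The action's mass, gain, net gain at multiplier $\lambda\ge0$, and load are
$$w=\Pr[E],\quad g=\Pr[E,r_j=1]-\Pr[E,r_i=1],\quad u=g-\lambda c_jw,\quad \xi=w\beta_i/\beta_{ij}.$$
All four vanish for the *null action* $Q=0$.

Let $a_i=\mathbb E r_i$. Let $V_i(\lambda)$ be the supremum of $\mathrm{acc}-\lambda\,\mathrm{cost}$ over rules with base $i$. Let $\mathrm{OPT}(\mathcal I)$ be the optimum with bases restricted to $\mathcal I$. Both definitions use only services that Algorithm 1 does not discard.

Set $\eta=\varepsilon/9$ and $A=C_1\Lambda^3$, with $C_1$ a large constant. The *levels* are the integer powers of two in $(\eta/2,2L)$. The largest is $\bar t\ge L$. Define
$$\mu_{ij}=A\beta_{ij}^2/\eta^2,\qquad N_{ij}(t)=\lceil t\mu_{ij}\beta_i/\beta_{ij}\rceil .$$
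For retained services, $\mu_{ij}\ge A$ and $N_{ij}(t)\le N_{ii}(\bar t)$.

## B Algorithm Subroutines

**Probing.** Round 1 calls service $i$ on the first $N_{ii}(\bar t)$ inputs. Probe $(i,\ell,t)$ makes one *batch* of calls to each retained service $j$. Among the first $N_{ij}(t)$ inputs with $y_i=\ell$ imposed as a filter on that prefix, it calls $j$ on the $\lfloor4\mu_{ij}\rfloor$ with lowest $q_i$, or on all of them if there are fewer.

An action $(j,Q)$ is *visible at level $t$* if at most $4\mu_{ij}$ inputs of this prefix lie in $E$. In that case the batch includes all of them.

**Estimating.** For an empirical frequency $\hat p$ on a prefix of length $N$, put $\tau=C_0\Lambda/N$ and
$$p^-=(\sqrt{\hat p}-\sqrt\tau)_+^2,\qquad p^+=(\sqrt{\hat p}+\sqrt\tau)^2 .$$
The constant $C_0$ is chosen in Appendix C.3. Compute $a_i^-$ from Round 1. For an action visible at level $t$, use the prefix of length $N_{ij}(t)$ to compute
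$$g^-=\Pr[E,r_j=1]^--\Pr[E,r_i=1]^+,\qquad u^-=g^--\lambda c_jw^+.$$
Let $v^t_{i\ell}(\lambda)$ be the maximum of $0$ and all these values $u^-$ at levels up to $t$. It is nondecreasing in $t$. It is a function of the data, defined whether or not the relevant probes are made.

**Appraising.** For each base $i$ and level $t\ge2$, let $\mathcal L_{it}$ be the list of $\lceil L/t\rceil$ labels drawn in Round 2. All draws are uniform and independent. Compute
$$\hat V_i(\lambda)=a_i^--\lambda c_i+\sum_{\ell}v^1_{i\ell}+\sum_{t\ge2}\frac{L}{\lceil L/t\rceil}\sum_{\ell\in\mathcal L_{it}}\big(v^t_{i\ell}-v^{t/2}_{i\ell}\big).\tag{B.1}$$
Let $\mathcal G$ be the set of multiples of $\eta$ in $[\eta,1+2\eta]$. Choose $\mathcal I\ni1$, with $|\mathcal I|\le3$, to maximize
$$\widehat{\mathrm{OPT}}(\mathcal I)=\min_{\lambda\in\mathcal G}\Big[\lambda+\max_{i\in\mathcal I}\hat V_i(\lambda)\Big].$$

**Fitting.** For each $i\in\mathcal I$ and each label, the options are the null action and all pairs of an action and a level at which it is visible. Keep one threshold from each class with identical empirical counts.

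Assign a choice of options the accuracy $a_i^-+\sum_\ell g_\ell^-$ and the cost $c_i+\sum_\ell c_{j_\ell}w_\ell^+$, where null actions contribute zero. Maximize assigned accuracy over mixtures with assigned cost at most 1. This is a polynomial-size linear program in base probabilities $p_i$ and option probabilities $p_{i\ell o}$, with $\sum_o p_{i\ell o}=p_i$.

## C Missing Proofs

### C.1 Helpful Lemmas

We use Bernstein's, Chernoff's and Pinsker's inequalities, together with three standard facts.

**(F1)** For a nested family of events and $N$ i.i.d. samples, with probability at least $1-2\delta$, every event satisfies
$$|\hat p-p|\le2\sqrt{\max\{p,\hat p\}\ln(4(2N+1)/\delta)/N}$$
[12, Theorem 5.1]. Hence $|\sqrt{\hat p}-\sqrt p|\le2\sqrt{\ln(4(2N+1)/\delta)/N}$.

**(F2)** The empirical distribution function of $M$ i.i.d. samples is uniformly within $x$ of the true one, except with probability at most $2e^{-2Mx^2}$ [13].

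**(F3)** Consider a bounded set of accuracy–cost pairs with nonnegative costs, one of them zero. By Lagrangian duality, the supremum of accuracy over mixtures of cost at most 1 is $\min_{\lambda\ge0}[\lambda+\sup(\mathrm{acc}-\lambda\,\mathrm{cost})]$. If accuracies lie in $[0,1]$, a minimizer lies in $[0,1]$. Mixtures of two pairs suffice, as in Lemma 1 of [1].

**Lemma 5.** Given $\vartheta$, let bits $B_z$ be independent with means $p_z+\gamma_z\vartheta$, where $p_z\in[1/4,3/4]$ and $|\gamma_z|\le1/4$. Let $\nu_0,\nu_1$ be priors for $\vartheta$ on $[-\Delta,\Delta]$, $\Delta\le1$, with equal moments of all orders below $d$. If a procedure adaptively reads at most $m\le1/(4\Delta^2)$ bits, its transcript laws under the two priors are within total variation distance $2^{1-d}$.

*Proof.* Fix the procedure's randomness. The likelihood ratio against $\vartheta=0$ is $\prod_{h\le m}(1+\vartheta Z_h)$. Here $Z_h=\gamma_z(B_z-p_z)/(p_z(1-p_z))$ for the $h$th distinct bit read, and $Z_h=0$ after stopping. Under $\vartheta=0$ these are martingale differences bounded by 1.

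Let $e_k^{h}$ be the $k$th elementary symmetric polynomial in $Z_1,\dots,Z_h$. From $e_k^h=e_k^{h-1}+Z_he_{k-1}^{h-1}$ we get
$$\mathbb E(e_k^h)^2\le\mathbb E(e_k^{h-1})^2+\mathbb E(e_{k-1}^{h-1})^2 .$$
Thus $\mathbb E(e_k^m)^2\le\binom mk\le m^k$. The likelihood ratio is $\sum_k\vartheta^ke_k^m$, and terms with $k<d$ cancel between the priors. The distance is therefore at most $\sum_{k\ge d}(\Delta\sqrt m)^k\le2^{1-d}$. ∎

**The hard distributions.** Fix a set $J$ of *targets* and a disjoint set of $n$ services called *routers*. Fix $\rho\in(0,1/2]$. Let $\sigma(q)$ equal $1$ on $[0,\rho)$, $-1$ on $[\rho,2\rho)$, and $0$ elsewhere.

Take parameters $|\theta_{ki\ell}|\le n^{-1/2}$, indexed by a target $k$, a router $i$ and a label $\ell$. The distribution $P_\theta$ is generated as follows.

- The true label and all scores are independent and uniform. Independently, the input is *easy* with probability $1/3$ and *hard* otherwise. To *guess* means to return an independent uniform label.
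- On easy inputs, non-targets return $y$ and targets guess.
- On hard inputs, non-targets guess. Each target $k$ then independently draws a bit $B_k$ with mean
$$p_k=\frac12+\frac18\,\mathrm{Im}\prod_{\text{routers }i}\big(1+\sqrt{-1}\,\sigma(q_i)\,\theta_{k,i,y_i}\big).$$
It returns $y$ if $B_k=1$ and guesses otherwise.

Every subproduct has modulus at most $(1+1/n)^{n/2}<2$. So $p_k\in[1/4,3/4]$, and $p_k$ is affine in each parameter with slope at most $1/4$ in absolute value.

*Cell $(i,\ell)$* is the set of hard inputs with $y_i=\ell$ and $q_i<2\rho$. The parameter $\theta_{ki\ell}$ affects only the bits $B_k$ in this cell.

For a rule with base $i$ and action $(k,Q)$ at label $\ell$, set $z_{ki\ell}=L^{-1}\int_0^Q\sigma$. Set all other entries of $z$ to zero, and extend to strategies by averaging. Since $0\le\int_0^Q\sigma\le\min\{Q,\rho\}$,
$$z\ge0,\qquad \sum_{k,i}z_{ki\ell}\le\rho/L,\qquad \sum_{i,\ell}z_{ki\ell}\le P_\theta[s\text{ calls }k].\tag{C.1}$$

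**Lemma 6.** Let $a_0=\frac13+\frac2{3L}$ and $\chi=\frac{1-1/L}{12}\ge\frac1{24}$. Under $P_\theta$, every strategy has accuracy $a_0+\chi\sum z_{ki\ell}\theta_{ki\ell}$, where the sum is over targets, routers and labels.

*Proof.* Each $y_i$ is uniform and independent of $q_i$. It therefore suffices to show that $\mathbb E[r_k\mid y_i,q_i]$ equals $a_0+\chi\sigma(q_i)\theta_{k,i,y_i}$ when $i$ is a router and $k$ a target, and equals $a_0$ otherwise.

First let $i\notin J$. Then $(y_i,q_i)$ is independent of whether the input is hard. A non-target has conditional accuracy $\frac13+\frac23\cdot\frac1L=a_0$. A target has conditional accuracy
$$\tfrac1L+\tfrac23\big(1-\tfrac1L\big)\mathbb E[p_k\mid y_i,q_i,\text{hard}].$$
Because $\sigma$ has mean zero, averaging over a router's score replaces its factor in $p_k$ by 1. This gives the claim.

Now let $i\in J$. The score $q_i$ is independent of all labels. The law of $(y,y_i,y_k)$ is invariant under a common cyclic shift of labels. For $k\in J$, this holds because the bits are independent of $y$ and of the targets' guesses. For $k\notin J$, it holds because on hard inputs $B_i$ is fair given $y$ and the non-target labels. Hence $r_k$ is independent of $(y_i,q_i)$. Its mean is $a_0$ by the first case. ∎

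### C.2 Proof of Theorem 1

Write $\beta=\beta_j$ and $H=H_j$. All targets have shares in $[\beta,2\beta]$. Suppose an $\varepsilon$-trainer never makes more than $T$ calls to $J$.

**Step 1: the term $L$.** Use service 1 as the only router, with $\rho=\beta/2$ and $\Delta=576\varepsilon/\beta\le1$. Independently make each label *active* with probability $1/2$. For an active label $\ell$, choose $k_\ell\in J$ uniformly and set $\theta_{k_\ell1\ell}=\Delta$. Set all other parameters to $-\Delta$.

The rule with base 1 that uses $(k_\ell,\rho)$ on active labels, and the null action elsewhere, costs at most $\rho/\beta\le1$. For the trainer's output, put
$$\zeta_\ell=\frac L\rho\sum_{k\in J}z_{k1\ell}\in[0,1],\qquad G=\frac1L\sum_\ell\big|\zeta_\ell-\mathbb 1\{\ell\text{ active}\}\big|.$$
By Lemma 6, the output falls short of that rule by at least $\chi\rho\Delta G\ge12\varepsilon G$. Hence $\mathbb EG\le\frac13+\frac1{12}=\frac5{12}$.

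Reveal everything except the bits, and let a call to a target reveal its bit. Let $\mathrm{TV}_{k\ell}$ be the distance between the transcript laws given "$\ell$ is inactive" and given "$k_\ell=k$". Then $\mathbb EG\ge\frac12(1-\operatorname{avg}\mathrm{TV}_{k\ell})$, so the average is at least $1/6$.

Let $n_{k\ell}$ count calls to $k$ in cell $(1,\ell)$. Only these calls distinguish the two conditions, and each has KL divergence at most $\Delta^2/3$. The chain rule and Pinsker's inequality give
$$\mathrm{TV}_{k\ell}^2\le\tfrac{\Delta^2}6\,\mathbb E[n_{k\ell}\mid\ell\text{ inactive}]\le\tfrac{\Delta^2}3\,\mathbb En_{k\ell}.$$
By Jensen's inequality,
$$T\ge\mathbb E\sum_{k,\ell}n_{k\ell}\ge\frac{|J|L}{12\Delta^2}.\tag{C.2}$$

Put $d=\lceil3\Lambda\rceil$. For large $C$ we have $20\le d\le4\Lambda$. If $H\le\max\{2L,2000d^2\}$, then (C.2) proves the theorem. Assume from now on that $H$ is larger.

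**Step 2: parameters for the term $H$.** Let $n$ attain the maximum defining $H$, and put $R=\beta_n/\beta$. Since $LR\ge H>2L$, the set $[n]$ is disjoint from $J$. Use it as the set of routers. Let $\rho=L/H$ and $f=\lceil H/R\rceil\le L$. From $H^2\le nLR$ and $H\le nL$ we get
$$\frac f{nL}\le\frac2H.\tag{C.3}$$
Redefine $\Delta$ by
$$\Gamma=\frac{16d\varepsilon}{\chi\beta},\qquad \Delta=\frac{\Gamma}{\sin^2(\pi/2d)}\le\frac{384d^3\varepsilon}\beta,\qquad m=\Big\lfloor\frac1{4\Delta^2}\Big\rfloor .$$
For large $C$, the hypothesis on $\varepsilon$ and the choice of $d$ give
$$\Delta\le n^{-1/2},\quad \varepsilon\le\beta/4,\quad m\ge4\Lambda,\quad e^{-m/2}\le\tfrac1{20d},\quad L2^{1-d}\le\tfrac1{20d}.$$

For $U$ uniform on $\{0,\dots,d-1\}$, let $\nu_0$ and $\nu_1$ be the respective laws of
$$\frac\Delta2\Big(\cos\frac{(2U+1)\pi}d-\cos\frac\pi d\Big),\qquad \frac\Delta2\Big(\cos\frac{2U\pi}d-\cos\frac\pi d\Big).$$
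Their moments agree below order $d$, because averaging a trigonometric polynomial of degree below $d$ over $d$ equally spaced points gives its constant term. The first variable is never positive. The second equals $\Gamma$ when $U=0$ and is otherwise nonpositive.

**Step 3: two experiments.** In each experiment we draw $\theta$, and then draw a table of $M=\lceil(KL/\varepsilon)^3\rceil$ independent *records* from $P_\theta$. We run the trainer with $D$ equal to the uniform distribution on this table. The finite table limits its ability to find inputs that lie in many chosen cells at once.

Under $\mathbb P_0$, all parameters are i.i.d. from $\nu_0$. Fix a target $k$ whose expected number of calls under $\mathbb P_0$ is at most $T/|J|$.

Draw a uniform router $i^*$ and a uniform set $F$ of $f$ labels. Call the cells $(i^*,\ell)$, $\ell\in F$, *planted*. Under $\mathbb P_1$, the parameters $\theta_{ki^*\ell}$ of planted cells are drawn from $\nu_1$ instead. Under $\mathbb P_0$ the planted cells are independent of the run.

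Let Hit be the event that the output satisfies
$$\sum_{i\le n,\ \ell}z_{ki\ell}\le3\beta\qquad\text{and}\qquad\sum_{\ell\in F}z_{ki^*\ell}\ge\frac\beta{16d}.$$
By (C.3) and Markov's inequality, $\mathbb P_0[\mathrm{Hit}]\le96d/H\le1/(20d)$.

**Step 4: $\mathbb P_1[\mathrm{Hit}]\ge1/(2d)$.** Some value of $U$ occurs at least $f/d$ times among the planted cells. By symmetry, with probability at least $1/d$, at least $f/d$ planted parameters equal $\Gamma$. Fix such a $\theta$.

Apply (F2) to the functions $Q\mapsto\Pr[y_i=\ell,q_i<Q]$ and $Q\mapsto\Pr[y_i=\ell,q_i<Q,r_{i'}=1]$, for all $i,i',\ell$. Except with probability $4K^2Le^{-2M\varepsilon^2/(9L^2)}\le1/4$, their values under $D$ and $P_\theta$ differ by at most $\varepsilon/(3L)$. A rule's accuracy is a signed sum of $3L$ such values, and an add-on's call probability is a sum of at most $L$. So, for every strategy, accuracy and call probabilities differ by at most $\varepsilon$. Fix such a table.

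Consider the following strategy. With probability $\beta H/(4f)\le\beta_n/4$, use base $i^*$, with action $(k,\rho)$ on the labels whose parameter is $\Gamma$ and the null action elsewhere. Otherwise use service 1 alone. This strategy belongs to $S$; when $i^*=1$, randomize the add-on between $k$ and 1.

Its base cost is at most $1/4$. Under $D$ it calls $k$ with probability at most $\beta/4+\varepsilon\le\beta/2$, so it meets the budget. By Lemma 6, its accuracy under $P_\theta$ is at least
$$a_0+\chi\Gamma\cdot\frac fd\cdot\frac\beta{4f}=a_0+4\varepsilon .$$

With probability at least $2/3$, the output therefore meets the budget under $D$ and has accuracy at least $a_0+\varepsilon$ under $P_\theta$. It calls $k$ with $P_\theta$-probability at most $2\beta+\varepsilon$, so (C.1) gives the first condition of Hit. Only planted parameters can be positive, so Lemma 6 gives $\sum_{\ell\in F}z_{ki^*\ell}\ge\varepsilon/(\chi\Gamma)=\beta/(16d)$. Thus $\mathbb P_1[\mathrm{Hit}]\ge\frac1d\cdot\frac34\cdot\frac23$.

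**Step 5: few cells can be examined closely.** Put $h=\lfloor H/(40d)\rfloor\ge1$ and $T_0=\lfloor hm/(16\Lambda)\rfloor$. We claim that, except with probability $1/(20d)$, no set of at most $T_0$ records has more than $m$ members in each of $h$ cells.

Fix the records and the cells, and condition on which records are hard. The number of record–cell incidences is a sum of independent indicators, one per record and router. Its mean is at most $2T_0h/H$. By Chernoff's bound, it reaches $hm$ with probability at most $(2eT_0/(Hm))^{hm}\le e^{-hm}$. Since $\ln M\le4\Lambda$ and $m\ge4\Lambda$, there are at most $M^{T_0}(nL)^h\le e^{hm/2}$ choices. A union bound proves the claim.

Say a record is *opened* when $k$ is called on an input equal to it. Let Stop be the event that more than $m$ records are opened in some planted cell. If the claim holds and $k$ is called at most $T_0$ times, fewer than $h$ cells have more than $m$ opened records. Independence, (C.3) and Markov's inequality give
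$$\mathbb P_0[\mathrm{Stop}]\le\frac1{20d}+\frac{2h}H+\frac T{|J|(T_0+1)}\le\frac2{20d}+\frac T{|J|(T_0+1)}.$$

**Step 6: lightly examined cells reveal almost nothing.** Halt the run just before the call that would cause Stop. Change the priors of the planted parameters from $\nu_0$ to $\nu_1$, one at a time.

For one such change, condition on $(i^*,F)$, all other parameters, the trainer's randomness and the sequence of sampled record indices. Also condition on all randomness generating the table, except the bits $B_k$ in the affected cell. The law of what we condition on does not depend on the affected parameter. The remaining bits satisfy the hypotheses of Lemma 5, and the halted run reads at most $m$ of them.

So the joint law of $(i^*,F)$ and the halted run changes by at most $f2^{1-d}\le1/(20d)$ in total. These data determine whether "Stop or Hit" occurs. Combining Steps 3–5,
$$\frac1{2d}\le\mathbb P_1[\mathrm{Stop}\cup\mathrm{Hit}]\le\frac4{20d}+\frac T{|J|(T_0+1)}.$$
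Hence
$$T=\Omega\Big(\frac{|J|Hm}{d^2\Lambda}\Big)=\Omega\Big(\frac{|J|H\beta^2}{\varepsilon^2\Lambda^9}\Big).$$
Together with (C.2), this proves the theorem. ∎

### C.3 Proof of Theorem 2

Every discarded service costs more than $1/\eta$. A feasible strategy thus calls a discarded service with probability at most $\eta$. Cancel discarded add-ons, and replace rules with a discarded base by service 1 alone. This loses at most $\eta$ in accuracy and does not raise the cost.

By (F1) and a union bound, with probability at least $1-\varepsilon/2$,
$$|\sqrt{\hat p}-\sqrt p|\le\sqrt\tau\tag{C.4}$$
for all events and prefixes in Appendix B, including those of actions that are not visible. Here $C_0=O(\ln C_1)$ suffices, so we may make $C_0/C_1$ as small as we like. Fix data satisfying (C.4). Define
$$\kappa_i=20\sqrt{C_0/C_1}\;\frac{\eta}{\Lambda\beta_i}.$$

**Lemma 7.** For all $i,\ell$ and $\lambda\ge0$:

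(a) every action satisfies $u_+-v^t_{i\ell}\le\kappa_i\max\{\sqrt{\xi/t},\sqrt2\,\xi\}$ at every level $t\ge1$;

(b) $0\le v^t_{i\ell}-v^{t/2}_{i\ell}\le4\kappa_i/t$ at every level $t\ge2$.

*Proof.* From (C.4),
$$p-4\sqrt{p\tau}\le p^-\le p\le p^+\le p+4\sqrt{p\tau}+4\tau .$$
In particular $u^-\le u$. We claim that an action visible at level $t$ satisfies
$$u_+-(u^-)_+\le20\sqrt{w\tau}\le\kappa_i\sqrt{\xi/t}.\tag{C.5}$$
If $\lambda c_j>1$, then $u_+=0$. If $w\le\tau$, then $u_+\le w\le\sqrt{w\tau}$. Otherwise the three estimation errors in $u^-$ are at most $4$, $8$ and $8$ times $\sqrt{w\tau}$. The second inequality follows from the definition of $N_{ij}(t)$.

Write $\mu=\mu_{ij}$. The expected number of prefix inputs in $E$ lies in $[t\xi\mu,t\xi\mu+1]$. By (C.4), the square roots of the actual and expected counts differ by at most $\sqrt{C_0\Lambda}\le\sqrt\mu/2$. Hence $t\xi\le1$ implies visibility, and visibility implies $t\xi\le8$.

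For (a), apply (C.5) at level $t$ if $t\xi\le1$. Otherwise apply it at the level in $(1/(2\xi),1/\xi]$, which exists because $\xi\le1/\eta$.

For (b), suppose the increment is positive. Then $v^t_{i\ell}$ is attained by an action visible at level $t$. That action is also visible at level $t/2$. By (C.5), the increment is at most $\kappa_i\sqrt{2\xi/t}\le4\kappa_i/t$. ∎

For a rule $\omega$ with base $i$, let $X=\sum_\ell\xi_\ell$ be its total load. Since $1/\beta_{ij}\le1+c_i+c_j$ and $\sum_\ell w_\ell\le1$,
$$(1+X)/\beta_i\le2(1+\mathrm{cost}(\omega)).\tag{C.6}$$
Lemma 7(a) and $\sqrt{\xi/L}\le\xi+1/L$ give
$$\sum_\ell\big((u_\ell)_+-v^{\bar t}_{i\ell}\big)_+\le2\kappa_i(1+X).\tag{C.7}$$
Also, $0\le a_i-a_i^-\le\kappa_i$ by (C.4).

The next lemma shows that the appraisal error amounts to a small shift of the multiplier.

**Lemma 8.** With probability at least $1-\varepsilon/2$ over the label lists, for all $i$ and all $\lambda\in\mathcal G$,
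$$V_i(\lambda+\eta)-2\eta\le\hat V_i(\lambda)\le V_i(\lambda-\eta)+\eta .$$

*Proof.* Fix $i$, $\lambda$ and a rule $\omega$ with base $i$ that does not depend on the lists. Let $\bar V$ be (B.1) with each $v^t_{i\ell}$ replaced by $\min\{v^t_{i\ell},(u_\ell)_+\}$. Truncation cannot increase the first term or any increment of a nondecreasing sequence. So $\bar V\le\hat V_i(\lambda)$.

By Lemma 7, the truncated increment $\delta_{t\ell}$ is at most $4\kappa_i/t$. It is also at most $\kappa_i\max\{\sqrt{2\xi_\ell/t},\sqrt2\xi_\ell\}$. Together these give
$$\delta_{t\ell}^2\le6\kappa_i^2\xi_\ell/t .$$
The random summands of $\bar V$ are thus independent and bounded by $4\kappa_i$. Each of the $O(\Lambda)$ levels contributes variance at most $t\sum_\ell\delta_{t\ell}^2\le6\kappa_i^2X$. By Bernstein's inequality,
$$|\bar V-\mathbb E\bar V|=O(\kappa_i\Lambda(1+X)),$$
except with probability $\varepsilon/(4K|\mathcal G|)$. The expectation telescopes to level $\bar t$. By (C.6) and (C.7), for $C_0/C_1$ small enough,
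$$\Big|\bar V-\Big(a_i-\lambda c_i+\sum_\ell(u_\ell)_+\Big)\Big|\le\eta(1+\mathrm{cost}(\omega)).\tag{C.8}$$

For the lower bound, take $\omega$ within $\eta$ of attaining $V_i(\lambda+\eta)$. Since $(u_\ell)_+\ge u_\ell$, (C.8) gives
$$\hat V_i(\lambda)\ge\mathrm{acc}(\omega)-(\lambda+\eta)\mathrm{cost}(\omega)-\eta\ge V_i(\lambda+\eta)-2\eta.$$

For the upper bound, take the actions attaining $v^{\bar t}_{i\ell}$, with the null action when this value is zero. They depend on the data but not on the lists. Now $u_\ell\ge v^{\bar t}_{i\ell}\ge0$, so truncation has no effect. Then (C.8) gives
$$\hat V_i(\lambda)\le\mathrm{acc}(\omega)-(\lambda-\eta)\mathrm{cost}(\omega)+\eta\le V_i(\lambda-\eta)+\eta.$$
A union bound over these $2K|\mathcal G|$ rules finishes the proof. ∎

**Accuracy and budget.** Let $\mathcal I'\ni1$ be any set of bases. By (F3) and Lemma 8, $\widehat{\mathrm{OPT}}(\mathcal I')\ge\mathrm{OPT}(\mathcal I')-3\eta$. Conversely, let $\lambda^*\in[0,1]$ be a dual minimizer, and take a grid point in $[\lambda^*+\eta,\lambda^*+2\eta]$. Since each $V_i$ is nonincreasing, $\widehat{\mathrm{OPT}}(\mathcal I')\le\mathrm{OPT}(\mathcal I')+3\eta$.

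Two bases suffice by (F3). Including the loss from discarded services, the selected set therefore has $\mathrm{OPT}(\mathcal I)\ge\mathrm{OPT}-7\eta$.

By (F3), the final linear program has value
$$\min_{\lambda\ge0}\Big[\lambda+\max_{i\in\mathcal I}\Big(a_i^--\lambda c_i+\sum_\ell v^{\bar t}_{i\ell}(\lambda)\Big)\Big].$$
By (C.6) and (C.7), the inner expression is at least $V_i(\lambda+\eta)-\eta$. So the value is at least $\mathrm{OPT}(\mathcal I)-2\eta\ge\mathrm{OPT}-\varepsilon$. Assigned accuracies are at most the true ones, and assigned costs are at least the true ones. The output therefore meets both requirements.

**Number of calls.** Fix a retained service $j$ and write $\mu=\mu_{jj}$. Round 1 makes $O(L\mu)$ calls to $j$. For bases $i\ge j$ we have $N_{ij}(t)\le N_{jj}(\bar t)$, so their probes reuse those answers.

For $i<j$, a batch has at most $4\mu$ calls. It lies among the first $\lceil tR_i\mu\rceil$ inputs, where $R_i=\beta_i/\beta_j$. Round 3 has $O(L\Lambda)$ batches.

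In Round 2, the batches with $tR_i\le2H_j$ all lie in one prefix of length $\lceil2H_j\mu\rceil$. Each input needs to be bought only once, so this length bounds their total.

To count the other batches, fix a level $t$. Each base probes at most $\min\{L,4L/t\}$ labels at this level. Let $n<j$ be the largest index with $tR_n>2H_j$, if there is one. Since $t<2L$, we have $LR_n>H_j$. The definition of $H_j$ then forces $nL\le H_j$ or $nLR_n\le H_j^2$. The number of remaining batches at this level is at most
$$\min\{nL,\ 4nL/t\}\le\min\{nL,\ 2nLR_n/H_j\}\le2H_j .$$
Summing over levels gives $O(\Lambda\mu(L+H_j))=O(\Lambda^4T_j)$ calls.

Only the first $N_{11}(\bar t)=O(\Lambda^3L/\varepsilon^2)$ inputs are used. The computation consists of sorting, enumerating pairs of bases and solving one polynomial-size linear program. ∎

### C.4 Proof of Corollary 3

The upper bound follows from Theorem 2. For the lower bound, group the paid services by the dyadic interval containing their share. Since $\beta_K\ge\varepsilon$, there are $O(\Lambda)$ groups. One group thus carries an $\Omega(1/\Lambda)$ fraction of $\sum_jc_jT_j$. Within it, the values $T_j$ differ by at most a factor 8.

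List this group's prices as $c_{(1)}\ge c_{(2)}\ge\cdots$. Their sum is at most $(1+\ln K)\max_m mc_{(m)}$. For a maximizing $m$, apply Theorem 1 to the $m$ most expensive members. Each call to them costs at least $c_{(m)}$, so the bill is $\Omega(\Lambda^{-11}\sum_jc_jT_j)$. ∎

### C.5 Proof of Proposition 4

Let $h=\min\{n,R\}$ and $\rho=1/(2R)$. Modify the scores of services $1,\dots,h$ in $P_\theta$ as follows. Make the events $\{q_i<2\rho\}$ disjoint, each with probability $1/R$. Given which event occurs, if any, draw the scores independently and uniformly from the appropriate intervals.

Each score is still uniform, and $\sigma(q_i)$ has mean zero given the other scores. Hence Lemma 6 and Step 1 of Appendix C.2 remain valid with any single router $i^*\in[h]$ and the paid API as the only target.

The joint law of the true labels and free outputs depends on neither $i^*$ nor $\theta$. The same is therefore true of a fixed-design trainer's selection. If it makes at most $T$ paid calls, then for some $i^*$ it makes at most $T/h$ of them in expectation on inputs with $q_{i^*}<2\rho$. Choose this router. The second inequality in (C.2) gives
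$$\frac Th\ge\frac{L}{12(576R\varepsilon)^2},$$
as claimed. ∎
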